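\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\bf Short proofs of corrected local limit theorems\\ for random walks on a large discrete torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gu and Liu stated local limit theorems, in three regimes, for random walks on a discrete torus whose steps are sampled from a density at a large bandwidth. Parts of those statements are false as printed. We give counterexamples, and we derive corrected theorems for power-law and finite-variance profiles from one elementary Fourier estimate. For power-law profiles, the subcritical and critical limits assume an isotropic tail constant, and the critical limit is a truncated stable theta function. For finite-variance profiles, the moment assumptions are placed on the sampled density, and the moderate deviation range assumes an exponential moment.
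\end{abstract}

\section{Introduction}

\subsection{Motivation}

Let $\Lambda=\big((-\frac L2,\frac L2]\cap\Z\big)^d$ and $N=L^d$. We identify $\Lambda$ with $\Z^d/L\Z^d$ and write $[x]_L\in\Lambda$ for the representative of $x\in\Z^d$. The normalized variances of a random band matrix indexed by $\Lambda$ form a Markov kernel. Its powers enter the moment computations at the spectral edge \cite{So,LZ,LZ2}, which leads to the following model from \cite{GL}.

\begin{definition}[Circulant random walk]\label{def-walk}
Let $f$ be an even probability density on $\R^d$, and let $W\ge1$ and $L\ge2$. Take independent steps $X,X_1,X_2,\dots$ in $\Lambda\subset\Z^d$ with law
\begin{equation}
p_1(y)=\frac{f(y/W)}{\Omega_W}\one_{\{y\ne0\}},\qquad \Omega_W=\sum_{0\ne y\in\Lambda}f(y/W).
\end{equation}
Put $S_n=X_1+\dots+X_n\in\Z^d$ and $p_n(x)=\PP(S_n\equiv x \bmod L)$. The \emph{periodized} walk is defined in the same way, with steps ranging over all of $\Z^d\setminus\{0\}$. We mean the circulant walk unless we say otherwise.
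\end{definition}

After $n$ steps the walk has spread over a distance of order $n^{1/\alpha}W$. Here $\alpha<2$ is the tail index of $f$, or $\alpha=2$ when the variance is finite. Gu and Liu \cite[Theorems 1.3 and 1.5]{GL} state asymptotics for $p_n(x)$ according to whether this distance is much smaller than, comparable to, or much larger than $L$.

We give a short common proof for both kinds of profile. The two theorems cannot be proved exactly as printed, because parts of them are false. We prove corrected statements in all three regimes, and Remark \ref{rem} lists the corrections.

\medskip
\noindent{\bf Notation.} We write $|\cdot|$ for the Euclidean norm, $\chi(t)=e^{2\pi it}$ and $Q=[-\frac12,\frac12]^d$. Limits are taken along arbitrary sequences of parameters. The constants $c,C>0$ do not depend on $L,W,n,x$ and may change from line to line. The relations $u\asymp v$ and $u\ll v$ mean $cv\le u\le Cv$ and $u/v\to0$. Minimum and maximum are denoted by $\wedge$ and $\vee$.

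\subsection{Main results}

For $\alpha\in(0,2)$ we consider the two conditions
\begin{gather}
f(u)\asymp(|u|\vee1)^{-d-\alpha}\quad\text{for all }u\in\R^d,\label{power}\\
|u|^{d+\alpha}f(u)\to a\in(0,\infty)\quad\text{as }|u|\to\infty.\label{tail}
\end{gather}
When both hold and $1\ll W\ll L$, we have $\Omega_W\asymp W^d$, and we fix any $\kappa=(1+o(1))aW^d/\Omega_W$. If $f$ is continuous almost everywhere, then $\Omega_W/W^d\to1$ by dominated convergence, so one can take $\kappa=a$.

\begin{definition}[Theta functions]
(i) For $D=\R^d$ or $D=Q$, let
\begin{equation}
\Psi_D(k)=\kappa\int_D\frac{1-\cos2\pi\ip ku}{|u|^{d+\alpha}}\,du,\qquad
\theta^D_\alpha(z,\tau)=\sum_{k\in\Z^d}e^{-\tau\Psi_D(k)}\chi(\ip kz).
\end{equation}
By scaling, $\Psi_{\R^d}(k)=C_\alpha|2\pi k|^\alpha$ for some $C_\alpha>0$. Let $f_\alpha(\cdot,\tau)$ be the density with characteristic function $e^{-\tau C_\alpha|t|^\alpha}$. Poisson summation shows that $\theta_\alpha:=\theta_\alpha^{\R^d}$ is the stable theta function $\sum_{m\in\Z^d}f_\alpha(z+m,\tau)$ of \cite{GL}.

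(ii) For a positive definite matrix $\Gamma$, let $\theta(z,\Gamma)=\sum_{k\in\Z^d}e^{-\pi\ip k{\Gamma k}}\chi(\ip kz)$.
\end{definition}

\begin{theorem}\label{thm-stable}
Let $\alpha\in(0,2)$ and assume \eqref{power}. In {\rm(I)} and {\rm(II)} assume also \eqref{tail}. As $L,W,n\to\infty$, the following hold uniformly in $x\in\Lambda$.
\begin{itemize}
\item[(I)] (Subcritical regime) If $n\ll(L/W)^\alpha$, then
\[p_n(x)=f_\alpha(x,nW^\alpha)(1+o(1)).\]
\item[(II)] (Critical regime) If $n\asymp(L/W)^\alpha$, then
\[p_n(x)=\frac1N\,\theta^Q_\alpha\Big(\frac xL,\frac{nW^\alpha}{L^\alpha}\Big)(1+o(1)).\]
For the periodized walk, this holds with $\theta_\alpha$ in place of $\theta_\alpha^Q$.
\item[(III)] (Supercritical regime) If $n\gg(L/W)^\alpha$, then $p_n(x)=N^{-1}(1+o(1))$.
\end{itemize}
\end{theorem}

\begin{proposition}\label{prop}
Assume \eqref{power} with $\alpha\in(0,2)$. For all $W\ge1$, $L\ge2$, $n\ge1$ and $x\in\Lambda$,
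\[
p_n(x)\le C\Big(\frac1{n^{d/\alpha}W^d}\wedge\frac{nW^\alpha}{(|x|\vee W)^{d+\alpha}}+\frac1N\Big).
\]
\end{proposition}

In the finite-variance case, put $\Gamma_L=W^{-2}\E[XX^{T}]$ and
\begin{equation}\label{gamma}
\gamma(x)=\frac{1}{(2\pi nW^2)^{d/2}\sqrt{\det\Gamma_L}}\exp\Big(-\frac{\ip x{\Gamma_L^{-1}x}}{2nW^2}\Big).
\end{equation}
The walk sees $f$ only on a lattice, so we state moment conditions there. For a weight $h$, the condition is
\begin{equation}\label{moment}
W^{-d}\sum_{0\ne y\in\Lambda}h(y/W)f(y/W)=O(1).
\end{equation}
It holds whenever $h(u)f(u)\le C(1+|u|)^{-d-c}$. In particular, the Gaussian and cut-off profiles satisfy it for all the weights used below.

\begin{theorem}\label{thm-gauss}
Let $f$ be continuous and positive at a fixed point $x_0\in[0,\frac L{2W})^d$. Assume \eqref{moment} with $h(u)=1+|u|^3$ in {\rm(I)} and {\rm(II)}, and with $h=1$ in {\rm(III)}. Let $L,W,n\to\infty$, and suppose that $f$ is bounded or that $n\gg\log(W\wedge L)$. The following hold uniformly in $x\in\Lambda$.
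\begin{itemize}
\item[(I)] (Subcritical regime) If $n\ll(L/W)^2$, then $p_n(x)=\gamma(x)+o\big((\sqrt nW)^{-d}\big)$. In particular, $p_n(x)=\gamma(x)(1+o(1))$ for $|x|=O(\sqrt nW)$.

If in addition $n\gg\log W$ and \eqref{moment} holds with $h(u)=e^{\delta|u|}$ for some $\delta>0$, then
\begin{equation}\label{cramer}
p_n(x)=(1+o(1))\sum_{m\in\Z^d}\gamma(x+mL)\qquad\text{for }|x|\ll n^{2/3}W.
\end{equation}
The sum can be replaced by $\gamma(x)$ when also $|x|\ll L$.
\item[(II)] (Critical regime) If $n\asymp(L/W)^2$, then
\[p_n(x)=\frac1N\,\theta\Big(\frac xL,2\pi\frac{nW^2}{L^2}\Gamma_L\Big)(1+o(1)).\]
\item[(III)] (Supercritical regime) If $n\gg(L/W)^2$, then $p_n(x)=N^{-1}(1+o(1))$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem}
(i) Theorem \ref{thm-stable}(III) and Proposition \ref{prop} assume nothing about $f$ beyond the hypotheses of \cite{GL}. For bounded $f$, the logarithmic lower bounds on $n$ in \cite{GL} are removed everywhere except in \eqref{cramer}. The determinant in \eqref{gamma} corrects a misprint. The other changes are forced by the following facts, proved in Section \ref{sec-ex}.
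\begin{itemize}
\item[(a)] Theorem \ref{thm-stable}(I) can fail under \eqref{power} alone.
\item[(b)] For the circulant walk, $\theta^Q_\alpha$ cannot be replaced by $\theta_\alpha$, whatever constant $C_\alpha$ is used.
\item[(c)] All three parts of Theorem \ref{thm-gauss} can fail if \eqref{moment} is replaced by $\int hf<\infty$.
\item[(d)] A third moment does not give the range $|x|\ll n^{2/3}W$.
\item[(e)] The terms $m\ne0$ in \eqref{cramer} cannot always be dropped, even for Gaussian $f$.
\end{itemize}
We do not claim that the added hypotheses are the weakest possible.

(ii) The closest work is \cite{GL}. In dimension one, see Diaconis \cite{Di} for fixed bandwidth and Sodin \cite{So} for a cut-off profile with growing bandwidth. Liu and Zou treat periodized Gaussian and stable profiles in \cite[Theorem A.3]{LZ} and \cite[Theorem 4.3]{LZ2}, and compare other profiles with the stable one in \cite[Appendix C]{LZ2}. On $\Z^d$, bounds like \eqref{gap} below and Proposition \ref{prop} appear in Chen and Sakai \cite{CS1,CS2}.

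(iii) The tools are classical. Fourier inversion with an integrable majorant is Gnedenko's method \cite{GK}. Subtracting a uniform law on a cube of side comparable to $W$ is used in \cite{GL} for high frequencies, and Plancherel's identity is used there for the upper bound. For distant $x$ we use Fuk--Nagaev truncation \cite{FN} and cut the walk in half, as in the work on local large deviations \cite{CD,Be}. The change of measure behind \eqref{cramer} is Cram\'er's \cite{Cr}.
\end{remark}

The simplification is to subtract a uniform cube at \emph{every} frequency, choosing its side according to the frequency when $\alpha<2$. This bounds $\hat p_1$ everywhere without expanding it, and yields the single inequality \eqref{key}. Both supercritical limits are its case $R=0$. For $|x|=O(n^{1/\alpha}W)$, the other four limits then need only the limit of $\hat p_1^{\,n}$ at bounded rescaled frequencies, with no rate and no intermediate frequency zone. Section \ref{sec-stable} contains this inequality and the power-law case, Section \ref{sec-gauss} the finite-variance case, and Section \ref{sec-ex} the counterexamples.

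\section{Proofs of Theorem \ref{thm-stable} and Proposition \ref{prop}}\label{sec-stable}

\subsection{One-step transition probability}

In this subsection $\alpha\in(0,2]$, the step $X$ has any law on $\Z^d$, and $p_n$ is the law of $S_n$ modulo $L$. Put
\[
w=W\wedge L,\qquad b=n^{1/\alpha}w,\qquad K=w^d\max_yp_1(y).
\]
In the subcritical and critical regimes, $w=W$ and $b=O(L)$. In the supercritical regime, $b\gg L$. With $\hat p_1(k)=\E\chi(\ip kX/L)$, Fourier inversion reads
\begin{equation}\label{inv}
p_n(x)=\frac1N\sum_{k\in\Lambda}\hat p_1(k)^n\chi(-\ip kx/L).
\end{equation}

\begin{lemma}\label{lem-cube}
Let $2\le\ell\le L$. If $p_1\ge\beta\ell^{-d}$ on a translate of $\{1,\dots,\ell\}^d$ modulo $L$, then
\[
1-|\hat p_1(k)|\ge c\beta\Big(\frac{\ell|k|}L\wedge1\Big)^2,\qquad k\in\Lambda,
\]
where $c$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $t=\|k\|_\infty/L\le\frac12$ and $F=\ell^{-1}\sum_{j=1}^\ell\chi(jt)$. Subtracting $\beta$ times the uniform law on the cube leaves a nonnegative measure of mass $1-\beta$. Hence $|\hat p_1(k)|\le1-\beta+\beta|F|$. If $\ell t\ge\frac34$, then $|F|\le(\ell\sin\pi t)^{-1}\le(2\ell t)^{-1}\le\frac23$. Otherwise
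\[
2(1-|F|)\ge1-|F|^2=\ell^{-2}\sum_{j,j'=1}^\ell\big(1-\cos2\pi(j-j')t\big)\ge c(\ell t)^2,
\]
because $1-\cos v\ge cv^2$ for $|v|\le3\pi/2$.
\end{proof}

For both kinds of profile, Lemma \ref{lem-cube} will give
\begin{equation}\label{gap}
|\hat p_1(k)|\le1-c\Big(\frac{w|k|}L\wedge1\Big)^\alpha,\qquad k\in\Lambda.
\end{equation}

\begin{lemma}\label{lem-key}
Assume \eqref{gap}.

{\rm(i)} For all $n\ge2$ and $R\ge0$,
\begin{equation}\label{key}
\frac1N\sum_{k\in\Lambda,\ |k|>RL/b}|\hat p_1(k)|^n\le Cb^{-d}\big(e^{-cR^\alpha}+Ke^{-cn}\big).
\end{equation}

{\rm(ii)} Suppose $b=O(L)$ and $n\gg\log(2+K)$. Let $q_k$, $k\in\Z^d$, satisfy $|q_k|\le e^{-c|bk/L|^\alpha}$, and suppose that $\hat p_1(k)^n-q_k\to0$ whenever $bk/L$ stays bounded. Then, uniformly in $x$,
\[
p_n(x)=\frac1N\sum_{k\in\Z^d}q_k\,\chi(-\ip kx/L)+o(b^{-d}).
\]
\end{lemma}

\begin{proof}
On the unit cube centred at $k\ne0$ we have $|u|\le C|k|$. Comparison with an integral therefore gives, for every value of $b/L$,
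\begin{equation}\label{sum}
\frac1N\sum_{|k|>RL/b}e^{-c|bk/L|^\alpha}\le\frac{e^{-cR^\alpha/2}}N\sum_{k\ne0}e^{-c|bk/L|^\alpha/2}\le Cb^{-d}e^{-cR^\alpha/2}.
\end{equation}
By \eqref{gap}, this bounds the terms of \eqref{key} with $|k|\le L/w$. The other terms satisfy $|\hat p_1(k)|^n\le e^{-c(n-2)}|\hat p_1(k)|^2$, and Plancherel's identity gives
\[
\frac1N\sum_{k\in\Lambda}|\hat p_1(k)|^2=\sum_{y\in\Lambda}p_1(y)^2\le Kw^{-d}=Kn^{d/\alpha}b^{-d}.
\]
This proves (i).

For (ii), fix $R$. There are $O(N/b^d)$ frequencies with $|k|\le RL/b$, and they lie in $\Lambda$ because $b\to\infty$. Replacing $\hat p_1(k)^n$ by $q_k$ at these frequencies changes \eqref{inv} by $o(b^{-d})$. The remaining parts of the two sums are bounded by \eqref{key} and \eqref{sum}. Now let $R\to\infty$.
\end{proof}

We record two consequences of \eqref{gap}. First, the case $R=0$ of \eqref{key} gives
\begin{equation}\label{flat}
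|p_n(x)-N^{-1}|\le Cb^{-d}(1+Ke^{-cn}),
\end{equation}
which also holds trivially for $n=1$.

Second, for $s\in(0,\infty]$ let $S_j^{(s)}=\sum_{i\le j}X_i\one_{\{|X_i|\le s\}}$. Suppose that $n\ge2$ and $b=O(L)$, and that $K=O(1)$ or $n\gg\log(2+K)$. Then
\begin{equation}\label{half}
\PP\Big(S_n\equiv x,\ |S_n|\ge r,\ \max_{i\le n}|X_i|\le s\Big)\le Cb^{-d}\max_{j\le n}\PP\big(|S_j^{(s)}|\ge r/2\big).
\end{equation}
Indeed, cut the walk after $\lfloor n/2\rfloor$ steps. One of the two parts has displacement at least $r/2$. Given that part, the other lands in the required residue class with probability at most $Cb^{-d}$, by \eqref{flat}.

\subsection{Proof of Theorem \ref{thm-stable}}

We may assume $L\ge4$. Condition \eqref{power} gives $\Omega_W\asymp w^d$ and
\begin{equation}\label{p1}
p_1(y)\asymp w^\alpha(|y|\vee w)^{-d-\alpha},\qquad0\ne y\in\Lambda.
\end{equation}
In particular $K=O(1)$. For $0\ne k\in\Lambda$, put $r=w\vee(L/\|k\|_\infty)\in[2,L]$ and $\ell=1+\lfloor r/2\rfloor$. The cube $\{1,\dots,\ell\}^d$ misses $0$ modulo $L$, so Lemma \ref{lem-cube} applies with $\beta=c(w/r)^\alpha$. Since $\ell|k|/L\ge\frac12$, we obtain \eqref{gap}.

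The next lemma says that a distant point is reached by one long step.

\begin{lemma}\label{lem-jump}
Assume \eqref{power}, and let $\varepsilon=\alpha/(2\sqrt d\,(d+\alpha+1))$. Let $x\in\Lambda$ satisfy $s:=\varepsilon|x|\ge b$. Put
\[
A=\E\big[p_1(x-S_{n-1})\one_{\{|[x-S_{n-1}]_L|>s\}}\big].
\]
The variable inside this expectation is at most $Cp_1(x)$. Moreover,
\begin{equation}\label{jump}
|p_n(x)-nA|\le C(b/|x|)^{\alpha\wedge1}\,np_1(x).
\end{equation}
If $|x|/b\to\infty$, then $S_{n-1}/|x|\to0$ in probability.
\end{lemma}

\begin{proof}
Since $b\le s<L/2$, we have $w=W$, and the truncated step $X\one_{\{|X|\le s\}}$ is symmetric. Let $\eta=(b/s)^\alpha\le1$. By \eqref{p1},
\begin{equation}\label{trunc}
\max_{y\in\Lambda,\,|y|>s}p_1(y)\le Cp_1(x),\qquad n\PP(|X|>s)\le C\eta,\qquad n\E\big[|X|^2\one_{\{|X|\le s\}}\big]\le C\eta s^2.
\end{equation}
The first bound is the first assertion. The other two, with Chebyshev's inequality, give the last assertion.

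Inequality \eqref{jump} is trivial for $n=1$, so let $n\ge2$. Each event $E_i=\{S_n\equiv x,\ |X_i|>s\}$ has probability $A$. For $i\ne j$, conditioning on all steps except $X_i$ gives $\PP(E_i\cap E_j)\le Cp_1(x)\eta/n$. Hence, by the Bonferroni inequalities,
\[
\Big|\PP\Big(\bigcup_iE_i\Big)-nA\Big|\le C\eta\,np_1(x).
\]

It remains to treat paths with no step longer than $s$. Let $Z$ be a coordinate of the truncated step and $\lambda=s^{-1}\log(1/\eta)$. Then
\[
\E e^{\pm\lambda Z}=\E\cosh\lambda Z\le1+e^{\lambda s}s^{-2}\E Z^2\le1+C/n.
\]
For $j\le n$, Markov's inequality and the choice of $\varepsilon$ give
\[
\PP\big(|S_j^{(s)}|\ge|x|/2\big)\le Ce^{-\lambda|x|/(2\sqrt d)}=C(b/s)^{d+\alpha+1}.
\]
Now $S_n\equiv x$ implies $|S_n|\ge|x|$. By \eqref{half}, these paths contribute at most $Cb^{-d}(b/|x|)^{d+\alpha+1}\le C(b/|x|)\,np_1(x)$.
\end{proof}

We use one classical fact about the limit. Let $g$ be the density of the symmetric stable law with L\'evy measure $|u|^{-d-\alpha}du$. It is continuous, it is positive because it is a mixture of Gaussians, and $|u|^{d+\alpha}g(u)\to1$ as $|u|\to\infty$ \cite[Theorem 2.1]{BG}. Since $\kappa\asymp1$, scaling gives
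\begin{equation}\label{stable}
f_\alpha(x,b^\alpha)\asymp\frac{b^\alpha}{(|x|\vee b)^{d+\alpha}},\qquad
f_\alpha(x,b^\alpha)=\frac{\kappa b^\alpha(1+o(1))}{|x|^{d+\alpha}}\quad\text{if }|x|/b\to\infty.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-stable}]
Part (III) is \eqref{flat}, since $b\gg L$.

For the other parts, let $D=Q$ for the circulant walk and $D=\R^d$ for the periodized walk. The one-step law of the latter is at least a constant times that of the former, and is at most $CW^{-d}$. So \eqref{gap} and $K=O(1)$ hold for both. We claim that, when $\xi=bk/L$ stays bounded,
\begin{equation}\label{symbol}
n(1-\hat p_1(k))=\kappa\int_{(L/b)D}\frac{1-\cos2\pi\ip\xi u}{|u|^{d+\alpha}}\,du+o(1)=(b/L)^\alpha\Psi_D(k)+o(1).
\end{equation}
By symmetry, an imaginary part can come only from steps of the circulant walk on the faces $y_j=L/2$. It is therefore $O(nW^\alpha L^{-1-\alpha})=O(1/L)$. The real part equals
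\[
\int_{\R^d}nb^d\,\PP(X=y)\big(1-\cos2\pi\ip\xi{y/b}\big)\,du,
\]
where $y$ is the lattice point nearest to $bu$. The integrand is at most $C(|u|^2\wedge1)|u|^{-d-\alpha}$. For fixed $u\ne0$ we have $|y|/W\to\infty$, so \eqref{tail} gives $nb^d\PP(X=y)=(\kappa+o(1))|u|^{-d-\alpha}$ whenever $y$ is an allowed step. Dominated convergence, along subsequences on which $\xi$, $\kappa$ and $b/L$ converge, proves \eqref{symbol}. In particular $\hat p_1(k)^n=e^{-n(1-\hat p_1(k))}+o(1)$.

\emph{Critical regime.} Put $\tau=(b/L)^\alpha\asymp1$. We have $\Psi_D(k)\ge c|k|^\alpha$ on $\Z^d$, because $\Psi_D/\kappa$ is positive off the origin and $\Psi_{\R^d}-\Psi_D$ is bounded. Lemma \ref{lem-key}(ii) with $q_k=e^{-\tau\Psi_D(k)}$ gives
\[
Np_n(x)=\theta^D_\alpha(x/L,\tau)+o(1).
\]
The function $\theta_\alpha^D(\cdot,\tau)$ is the density at time $\tau$ of a L\'evy process on $\R^d/\Z^d$ whose jump density is at least $c$. Such a process makes uniformly distributed jumps at rate $c$, and one such jump makes its position uniform. Hence $\theta_\alpha^D\ge1-e^{-c\tau}$, and (II) follows.

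\emph{Subcritical regime.} It suffices to treat sequences along which $|x|/b$ is bounded or tends to infinity. Since $L/b\to\infty$, the integral in \eqref{symbol} may be extended to $\R^d$. Lemma \ref{lem-key}(ii) with $q_k=e^{-C_\alpha|2\pi bk/L|^\alpha}$, Poisson summation and \eqref{stable} give
\[
p_n(x)=\sum_{m\in\Z^d}f_\alpha(x+mL,b^\alpha)+o(b^{-d})=f_\alpha(x,b^\alpha)+o(b^{-d}).
\]
Here we used $|x+mL|\ge|m|L/2$. If $|x|/b$ is bounded, then $f_\alpha(x,b^\alpha)\asymp b^{-d}$ and we are done.

If $|x|/b\to\infty$, we apply Lemma \ref{lem-jump}. By the triangle inequality on the torus, $|[x-S_{n-1}]_L|/|x|\to1$ in probability. Then \eqref{tail} and bounded convergence give $A/p_1(x)\to1$. Hence
\begin{equation}\label{onejump}
p_n(x)=np_1(x)(1+o(1)).
\end{equation}
Finally $np_1(x)=\kappa b^\alpha|x|^{-d-\alpha}(1+o(1))$, and \eqref{stable} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

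\begin{proof}[Proof of Proposition \ref{prop}]
The case $L\le3$ is trivial. If $b\ge L$, then \eqref{flat} gives $p_n(x)\le C/N$. Otherwise $w=W$, and \eqref{flat} gives $p_n(x)\le Cb^{-d}$. When $\varepsilon|x|<b$, this is at most $Cb^\alpha(|x|\vee W)^{-d-\alpha}$. When $\varepsilon|x|\ge b$, Lemma \ref{lem-jump} gives $p_n(x)\le Cnp_1(x)\le Cb^\alpha(|x|\vee W)^{-d-\alpha}$.
\end{proof}

\section{Proof of Theorem \ref{thm-gauss}}\label{sec-gauss}

Now $\alpha=2$, and we write $Y=X/W$. The next lemma allows a drift, so that it also applies after a change of measure.

\begin{lemma}\label{lem-gauss}
Let $X$ be any step on $\Z^d$ satisfying \eqref{gap} and $\E|Y|^3=O(1)$. Let $b=O(L)$ and $n\gg\log(2+K)$. Suppose that $\E Y=v+o(n^{-1/2})$ and $\Cov Y=\Gamma+o(1)$, where $v$ and $\Gamma$ may vary and the eigenvalues of $\Gamma$ are $\asymp1$. Define $\gamma$ by \eqref{gamma} with $\Gamma$ in place of $\Gamma_L$. Then, uniformly in $x$,
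\[
p_n(x)=\sum_{m\in\Z^d}\gamma(x-nWv+mL)+o(b^{-d}).
\]
\end{lemma}

\begin{proof}
The hypotheses force $w=W$ eventually. For bounded $\xi=bk/L$, Taylor's formula gives
\[
\hat p_1(k)=\chi\Big(\frac{\ip\xi{\E Y}}{\sqrt n}\Big)\Big(1-\frac{2\pi^2\ip\xi{\Gamma\xi}+o(1)}n\Big).
\]
Apply Lemma \ref{lem-key}(ii) with $q_k=\chi(\sqrt n\ip\xi v)e^{-2\pi^2\ip\xi{\Gamma\xi}}$, and then Poisson summation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-gauss}]
Choose $\varepsilon_0\in(0,\frac14)$ so that $f\asymp1$ on the box $x_0+[-2\varepsilon_0,2\varepsilon_0]^d$, and so that this box misses $0$ if $x_0\ne0$. Let $\ell=\lfloor\varepsilon_0w\rfloor$ and $B=\lfloor Wx_0\rfloor-\{1,\dots,\ell\}^d$. For large $w$, the cube $B$ lies in $\Lambda\setminus\{0\}$ and $B/W$ lies in the box. Thus $\Omega_W\ge cw^d$.

We also have $\Omega_W\le Cw^d$. If $L\ge\varepsilon_0W$, this is \eqref{moment}. Otherwise $x_0=0$ and all of $\Lambda/W$ lies in the box. Hence $p_1\ge c\ell^{-d}$ on $B$, and Lemma \ref{lem-cube} gives \eqref{gap}. Moreover $n\gg\log(2+K)$, since $K\le w^d$ always and $K=O(1)$ for bounded $f$. Part (III) now follows from \eqref{flat}.

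In the other two regimes, $w=W$ and $\E|Y|^3=O(1)$. So $\Gamma_L$ is bounded, and the steps in $B$ alone show that its eigenvalues are at least $c(\ell^2-1)/W^2\ge c$. Only the faces $y_j=L/2$ contribute to the mean, so
\begin{equation}\label{mean}
|\E Y|\le(2W/L)^2\,\E|Y|^3=O(1/n).
\end{equation}
Lemma \ref{lem-gauss} with $v=0$ and $\Gamma=\Gamma_L$ gives
\[
p_n(x)=\sum_{m\in\Z^d}\gamma(x+mL)+o(b^{-d})=\frac1N\,\theta\Big(\frac xL,2\pi\frac{b^2}{L^2}\Gamma_L\Big)+o(b^{-d}).
\]
If $b\asymp L$, the sum is at least $\gamma(x)\ge cb^{-d}$, which proves (II). If $b\ll L$, the terms with $m\ne0$ add up to $o(b^{-d})$, which proves the first assertion of (I).

It remains to prove \eqref{cramer}. By the exponential moment, $H(\lambda)=\log\E e^{\ip\lambda Y}$ has uniformly bounded third derivatives for $|\lambda|\le\delta/2$. Together with \eqref{mean}, this gives, as $\lambda\to0$,
\begin{equation}\label{H}
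\begin{gathered}
H(\lambda)=\tfrac12\ip\lambda{\Gamma_L\lambda}+O(|\lambda|/n+|\lambda|^3),\\
\nabla H(\lambda)=\Gamma_L\lambda+O(1/n+|\lambda|^2),\qquad\nabla^2H(\lambda)=\Gamma_L+o(1).
\end{gathered}
\end{equation}
Let $y\in\Z^d$ with $|y|\ll n^{2/3}W$. Put $v=y/(nW)$ and $\lambda=\Gamma_L^{-1}v$, so that $n|\lambda|^3\to0$. Under $\PP_\lambda$, give the steps the law $p_1(z)e^{\ip\lambda z/W-H(\lambda)}$, $z\in\Lambda$.

We view this walk on the torus of side $2nL$, where $S_n\equiv y$ forces $S_n=y$. Its step law is still at least $c\ell^{-d}$ on $B$, so \eqref{gap} holds on that torus. The third moment of $Y$ stays bounded, its mean and covariance are given by \eqref{H}, and $K\le W^d$. Lemma \ref{lem-gauss} therefore gives $\PP_\lambda(S_n=y)=\gamma(0)(1+o(1))$, and
\begin{equation}\label{tilt}
\PP(S_n=y)=e^{nH(\lambda)-\ip\lambda y/W}\,\PP_\lambda(S_n=y)=\gamma(y)(1+o(1)).
\end{equation}

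We sum this over $y\equiv x \bmod L$. Put $\rho=|x|\vee b\ll n^{2/3}W$ and fix $R$. Then \eqref{tilt} holds uniformly for $|y|\le R\rho$. For larger $y$, note that $jH(\lambda)\le C(1+n|\lambda|^2)$ for $j\le n$ and small $\lambda$. Markov's inequality, with $\lambda$ of length $cR\rho/(nW)$ along each coordinate half-axis, gives $\PP(|S_j|\ge R\rho/2)\le Ce^{-cR^2\rho^2/b^2}$. By \eqref{half} with $s=\infty$ and by \eqref{gamma},
\[
\sum_{y\equiv x,\ |y|>R\rho}\big(\PP(S_n=y)+\gamma(y)\big)\le Cb^{-d}e^{-cR^2\rho^2/b^2},
\]
with constants independent of $R$. Since $\gamma(x)\ge cb^{-d}e^{-C\rho^2/b^2}$ and $\rho\ge b$, letting $R\to\infty$ proves \eqref{cramer}. Finally, if $|x|\ll L$, then $\gamma(x+mL)\le\gamma(x)e^{-c|m|^2L^2/b^2}$ for $m\ne0$, so these terms are negligible.
\end{proof}

\section{Proof of Remark \ref{rem}(i)}\label{sec-ex}

Each example satisfies the hypotheses of the corresponding theorem in \cite{GL}. In all of them $W\to\infty$ through integers.

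\medskip\noindent
(a) Take $d=2$, $f(u)\propto(\|u\|_\infty\vee1)^{-2-\alpha}$ and $n=W$, and choose integers $j,L$ with $b\ll j\ll L$. The proof of \eqref{onejump} applies with the periodic $\ell^\infty$ distance in place of the Euclidean one. It gives
\[
p_n(3j,4j)/p_n(5j,0)\to(5/4)^{2+\alpha}.
\]
The two points have the same Euclidean length, so $p_n$ is not asymptotic to any radial function.

\medskip\noindent
(b) Take any continuous $f$ satisfying \eqref{power} and \eqref{tail}, for example a stable density, with $\kappa=a$. Let $L=W^2$ and $n=\lfloor W^\alpha\rfloor$. Suppose the limit were $\theta_\alpha$ with some constant $C'$ in place of $C_\alpha$. Comparing Fourier coefficients with Theorem \ref{thm-stable}(II) would give $\Psi_Q(k)=C'|2\pi k|^\alpha$ on $\Z^d$, that is,
\[
(C_\alpha-C')|2\pi k|^\alpha=a\int_{\R^d\setminus Q}\frac{1-\cos2\pi\ip ku}{|u|^{d+\alpha}}\,du.
\]
The right side is bounded and is positive for $k\ne0$, a contradiction. The circulant walk has no steps outside $\Lambda$, whereas the stable process makes such a jump by the critical time with probability bounded away from zero.

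\medskip\noindent
(c) Take the Gaussian density on $\R$ and redefine $f(\pm(1+1/j))=e^j$ for each prime $j$. This changes no integral and preserves continuity at $0$. For prime $W$ and $L=W(W+1)$, a step equals $\pm(W+1)$ with probability $1-O(We^{-W})$. Let $n=W$, $W^2$ or $W^3$, according to the regime. Then $S_n$ is a multiple of $W+1$ with probability tending to one. Each of the three formulas would instead give the non-multiples a probability bounded away from zero.

\medskip\noindent
(d) Take $d=1$, $f(u)\propto(|u|\vee1)^{-5}$, $n=W$, $L=W^3$ and $x=\lfloor n^{3/5}W\rfloor$. Condition \eqref{moment} holds with $h(u)=1+|u|^3$. By Chebyshev's inequality, $\PP(|S_{n-1}|\le x/2)\to1$. Conditioning on $S_{n-1}$ gives $p_n(x)\ge cW^{-1}n^{-3}=cW^{-4}$, while $\sum_m\gamma(x+mL)\le Ce^{-cW^{1/5}}$.

\medskip\noindent
(e) Take the Gaussian density on $\R$, $L=2W^2$, $n=\lfloor W^{7/4}\rfloor$ and $x=L/2$. Then $n\ll(L/W)^2$ and $x\ll n^{2/3}W$. Since $\gamma(x-L)=\gamma(x)$, formula \eqref{cramer} gives $p_n(x)\ge(2-o(1))\gamma(x)$.

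\end{document}
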